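\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{notn}[thm]{Notation}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title[The Third Moment of the Watts--Strogatz Random Graph]
{A Short Proof of the Limiting Third Moment of the Watts--Strogatz Random Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Watts--Strogatz random graph is obtained from a ring lattice with $n$ vertices and even degree $k$ by rewiring each edge in turn with probability $p$, avoiding loops, repeated edges and lattice pairs. Nakkirt showed that, for fixed $k$ and $p$, the expected third moment of the eigenvalue distribution of its adjacency matrix tends to $\frac34k(k-2)(1-p)^3$. We give a short, self-contained proof. A single product inequality compares the graph with a rank-one perturbation of a multiple of the lattice matrix, so the triangles need not be sorted into cases. The proof also shows that the error lies between $0$ and $9k^3/n$ whenever $n\ge64k$.
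\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Watts and Strogatz \cite{WS} proposed their ``small-world'' graph as a model of networks that have both many triangles and short distances. We work with the version analyzed by Nakkirt \cite{N}, which is built as follows.

\medskip
\noindent\textbf{Input:} a positive even integer $k$, an integer $n>k$, and $p\in[0,1]$. The vertices are $1,\dots,n$, read modulo $n$. The starting graph is the ring lattice, whose edges are the pairs $\{i,i+d\}$ with $1\le d\le k/2$.

\medskip
\noindent\textbf{Algorithm:} for $i=1,\dots,n$, and for each $i$ for $d=1,\dots,k/2$, perform the following \emph{step}. We say that it \emph{belongs to} $i$ and \emph{examines} $\{i,i+d\}$.
\begin{itemize}
\item Call a vertex \emph{available} if it is not one of $i-\frac k2,\dots,i+\frac k2$ and is not currently adjacent to $i$.
\item Toss a fresh coin. With probability $1-p$, keep $\{i,i+d\}$.
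\item Otherwise, replace $\{i,i+d\}$ by $\{i,j\}$, where $j$ is a uniformly chosen available vertex. If no vertex is available, keep the edge.
\end{itemize}

\begin{defn}
The resulting random graph is denoted by $G$, and its law by $SW(n,k,p)$.
\end{defn}

\begin{rem}
The case in which no vertex is available is left unspecified in \cite{N}. The convention chosen for it does not affect the limit (Remark~\ref{rem:convention}).
\end{rem}

The main theorem of \cite{N} says that, for fixed $k$ and $p$, the expected third moment of the eigenvalue distribution of $G$ tends to $\frac34k(k-2)(1-p)^3$. This value is the contribution of the lattice triangles that survive, a calculation which goes back to Barrat and Weigt \cite{BW}. What needs proof is that rewiring creates few new triangles, although each choice depends on the earlier ones. In \cite[Sections 5--8]{N} this takes some twenty pages. Triples of vertices are sorted into four configurations, each configuration is counted, and its probability is estimated by going through the possible directions and histories of the rewirings.

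Two later papers are closely related. Alimohammadi, I\c{s}{\i}k and Saberi \cite{AIS} find the local limit, and from it the limiting clustering coefficient, of a variant in which loops and repeated edges are allowed and the rewirings are independent. Meunier and O'Rourke \cite{MO} prove a semicircle law when $pk\to\infty$ and $k/n\to0$, by coupling a Watts--Strogatz graph with the sum of a thinned lattice and an Erd\H{o}s--R\'enyi graph. For fixed $k$ and $p$ they conjecture formulas for five moments, and refer to \cite{N} for the first three.

The proof below needs no configurations, local limit or coupling. It rests on one inequality, Lemma~\ref{lem:product}, for the edges produced at steps where at least half of the vertices are available. Applied to stars, the inequality shows that with overwhelming probability all steps are of this kind. Applied to triangles, it bounds the third moment by that of a fixed matrix, which differs from $1-p$ times the lattice matrix in only one eigenvalue.

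Several ingredients have precedents. A cutoff at $n/2$ and a tail estimate of the form $2^n(c/n)^{n/4}$ appear in \cite[Lemma 6.4]{N}. Multiplying conditional probabilities, as in Lemma~\ref{lem:product}, is the standard way to show that the output of a random greedy algorithm is ``spread''; see for instance \cite{ABKN}. Our fixed matrix is essentially the mean of the comparison model of \cite{MO}, with the Erd\H{o}s--R\'enyi density doubled. No result from these papers is assumed.

\section{The Moments of the Eigenvalue Distribution}

Let $A_n$ be the adjacency matrix of $G$; we write $A_n\sim SW(n,k,p)$. It is real and symmetric. If its eigenvalues are $\lambda_1,\dots,\lambda_n$, then the $m$th moment of its eigenvalue distribution is
\[
\frac1n\sum_{i=1}^n\lambda_i^m=\frac1n\Tr(A_n^m).
\]
The first theorem below is \cite[Theorem 3.8]{N}, and the limit in the second is \cite[Theorem 3.11]{N}.

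\begin{thm}\label{thm:low}
If $A_n\sim SW(n,k,p)$, then $\frac1n\Tr(A_n)=0$ and $\frac1n\Tr(A_n^2)=k$.
\end{thm}

\begin{thm}\label{thm:main}
Let $k$ be a positive even integer, $p\in[0,1]$ and $n\ge64k$. If $A_n\sim SW(n,k,p)$, then
\[
0\le\E\Big[\frac1n\Tr(A_n^3)\Big]-\frac{3k(k-2)(1-p)^3}{4}\le\frac{9k^3}{n}.
\]
In particular, for fixed $k$ and $p$,
\[
\lim_{n\to\infty}\E\Big[\frac1n\Tr(A_n^3)\Big]=\frac{3k(k-2)(1-p)^3}{4}.
\]
\end{thm}

\section{The First and Second Moments}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
After every step the graph is simple and has $nk/2$ edges. So $A_n$ has zero diagonal, and $\Tr(A_n^2)$, the sum of the degrees, equals $nk$.
\end{proof}

\section{The Third Moment Formula}

For any $n\times n$ matrix $X$,
\begin{equation}\label{eq:trace}
\Tr(X^3)=\sum_{i,j,l}X_{ij}X_{jl}X_{li}.
\end{equation}
If $X$ is the adjacency matrix of a simple graph, this sum counts the ordered triples of distinct vertices that span a triangle. We shall apply it to $G$, to a subgraph $H$ of $G$, and to two fixed matrices.

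\begin{notn}
The \emph{output} of a step is the one edge that it keeps or creates. An output is never removed later, so the edges of $G$ are exactly the outputs. A step is \emph{good} if at least $n/2$ vertices are available when it begins, and \emph{bad} otherwise. Let $H$ be the graph on $\{1,\dots,n\}$ whose edges are the outputs of the good steps, and let $B$ be its adjacency matrix. Thus $H=G$ if no step is bad.
\end{notn}

\begin{notn}
Let $L$ be the adjacency matrix of the ring lattice, let $J$ be the $n\times n$ all-ones matrix, and put
\[
M=(1-p)L+\frac{2kp}{n}J.
\]
\end{notn}

\section{The Probability Bounds}

\begin{lem}\label{lem:product}
For every set $F$ of unordered pairs of distinct vertices,
\[
\Prob(F\subseteq H)\le\prod_{\{i,j\}\in F}M_{ij}.
\]
\end{lem}

\begin{proof}
Whether a step $s$ is good is determined by the history before $s$. Given any such history, the probability that $s$ is good and outputs the pair $e$ is therefore at most
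\[
w(s,e)=
\begin{cases}
1-p&\text{if $s$ examines $e$,}\\
2p/n&\text{if $e$ is not a lattice edge and $s$ belongs to an end of $e$,}\\
0&\text{otherwise.}
\end{cases}
\]
Each lattice edge is examined once, and $k$ steps belong to the two ends of a pair. Hence $\sum_s w(s,\{i,j\})\le M_{ij}$.

If $F\subseteq H$, then each $e\in F$ is the output of a good step $s_e$, and these steps are distinct. For a fixed choice of distinct steps $(s_e)_{e\in F}$, successive conditioning in the order of time bounds the probability of this event by $\prod_{e}w(s_e,e)$. Summing over all choices, distinct or not, gives
\[
\Prob(F\subseteq H)\le\prod_{e\in F}\sum_s w(s,e)\le\prod_{\{i,j\}\in F}M_{ij}.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:bad}
If $n\ge64k$, then $\Prob(\text{some step is bad})\le n2^{-n/4}\le n^{-3}$.
\end{lem}

\begin{proof}
Suppose that the \emph{first} bad step belongs to $i$. More than $n/2$ vertices are then unavailable. Apart from the $k+1$ vertices $i-\frac k2,\dots,i+\frac k2$, each of them is joined to $i$ by a non-lattice edge. These edges were created at earlier steps, all of which were good. So $H$ contains a star made of at least $n/2-k-1\ge n/4$ non-lattice edges.

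There are at most $n2^n$ such stars. By Lemma~\ref{lem:product}, each lies in $H$ with probability at most $(2k/n)^{n/4}\le2^{-5n/4}$, and the first inequality follows. The second holds because $n^4\le2^{n/4}$ for $n\ge128$.
\end{proof}

\section{The Counting Sum}

\begin{lem}\label{lem:traces}
If $n>3k/2$, then
\[
\Tr(L^3)=\tfrac34nk(k-2)\qquad\text{and}\qquad\Tr(M^3)\le(1-p)^3\Tr(L^3)+8k^3.
\]
\end{lem}

\begin{proof}
A closed walk of length three in the lattice has increments in $\{\pm1,\dots,\pm\frac k2\}$. Their sum is a multiple of $n$, and so is zero. Thus two increments have the same sign, and they determine the third. There are $n$ starting points, $3$ positions for this pair, $2$ signs, and $\binom{k/2}{2}$ ordered pairs of positive integers with sum at most $k/2$. Hence $\Tr(L^3)=6n\binom{k/2}{2}=\frac34nk(k-2)$.

The all-ones vector is an eigenvector of the symmetric matrices $M$ and $(1-p)L$, with eigenvalues $(1+p)k$ and $(1-p)k$ respectively. The two matrices agree on its orthogonal complement. Therefore
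\[
\Tr(M^3)-(1-p)^3\Tr(L^3)=(1+p)^3k^3-(1-p)^3k^3\le8k^3.\qedhere
\]
\end{proof}

\section{The Limiting Third Moment}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A lattice triangle lies in $G$ whenever the three independent coins of its edges say ``keep''. So
\[
\E\Tr(A_n^3)\ge(1-p)^3\Tr(L^3).
\]
For the upper bound, Lemma~\ref{lem:product} gives $\E[B_{ij}B_{jl}B_{li}]\le M_{ij}M_{jl}M_{li}$ for distinct $i,j,l$. The same holds if two indices coincide, since the left side is then zero. By \eqref{eq:trace}, $\E\Tr(B^3)\le\Tr(M^3)$. Moreover, $A_n=B$ unless some step is bad, and $\Tr(A_n^3)\le n^3$ always. Lemmas~\ref{lem:bad} and~\ref{lem:traces} now give
\[
\E\Tr(A_n^3)\le\Tr(M^3)+n^3\cdot n^{-3}\le(1-p)^3\Tr(L^3)+9k^3.
\]
Substitute $\Tr(L^3)=\frac34nk(k-2)$ in both bounds and divide by $n$.
\end{proof}

\begin{rem}\label{rem:convention}
A step with no available vertex is bad. By Lemma~\ref{lem:bad}, for $n\ge64k$, any other rule for continuing from such a step that ends in a simple graph on the same vertices changes $\E[\frac1n\Tr(A_n^3)]$ by at most $1/n$. The limit is therefore the same for all such rules.
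\end{rem}

\begin{thebibliography}{9}

\bibitem{AIS}
Alimohammadi, Y., I\c{s}{\i}k, S., Saberi, A.
\newblock Local limits of small world networks.
\newblock arXiv:2501.11226, 2025.

\bibitem{ABKN}
Allen, P., B\"ottcher, J., Kohayakawa, Y., Neve, M.
\newblock Robustness of the Sauer--Spencer theorem.
\newblock arXiv:2507.03676, 2025.

\bibitem{BW}
Barrat, A., Weigt, M.
\newblock On the properties of small-world network models.
\newblock European Physical Journal B, 13(3):547--560, 2000.

\bibitem{MO}
Meunier, G., O'Rourke, S.
\newblock Limiting spectral distribution for the adjacency matrix of the Watts--Strogatz random graph.
\newblock arXiv:2607.28817, 2026.

\bibitem{N}
Nakkirt, P.
\newblock The eigenvalue distribution of the Watts--Strogatz random graph.
\newblock arXiv:2009.00332, 2020.

\bibitem{WS}
Watts, D. J., Strogatz, S. H.
\newblock Collective dynamics of `small-world' networks.
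\newblock Nature, 393(6684):440--442, 1998.

\end{thebibliography}

\end{document}
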